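# Eliminated Cameras Can Be Recovered from the Messages of Distributed Bundle Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed bundle adjustment methods often eliminate each agent's camera poses and transmit only quantities indexed by the shared map. This is commonly taken to keep the poses private. We ask whether the elimination can be undone, and show that it can. For almost every map, the block-diagonal preconditioner sent in the first round of LARPG (Tian et al., 2022) determines the number of cameras, every camera center and optical axis, and which camera sees which point. This holds among configurations with scalar weights from a known countable set and 32 dedicated points per camera. Tracks may have any length, and the counting condition is necessary up to the constant. Secure aggregation does not remove the leak. When products with the reduced Hessian are available, nine dedicated points per camera suffice, and the centers are the joint eigenvalues of three matrices computed by linear algebra. This second method needs no knowledge of the noise covariances, damping or odometry.

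## I. Introduction

In collaborative simultaneous localization and mapping (SLAM) and structure-from-motion, several agents fit one map to their combined observations. The map is meant to be shared, but the places the agents have visited usually are not. Privacy is therefore a standard reason for distributing the optimization [1], [2].

A natural design removes the poses from each local problem by a Schur complement. DDF-SAM [3] transmits the resulting dense matrix. The LARPG algorithm of Tian, Bedi, Koppel, Calvo-Fullana, Rosen and How [1] transmits much less: one reduced gradient and one $3\times3$ diagonal block per map point, refreshed lazily. Each block mixes the contributions of all cameras that see the point, and no message is indexed by a camera. The authors present elimination as protecting the agents' locations, but they do not analyze what the messages determine.

In this work, we study that question for bundle adjustment (BA). Every observation contributes a matrix whose kernel is its viewing ray, and we show that this structure survives both elimination and summation.

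**Contributions.** We prove that LARPG's first preconditioner generically determines the camera centers, axes and visibility graph (Theorem 1), even after it is summed over agents (Corollary 1). For points seen in two views, we give a polynomial-time test that finds centers with no false positives and no knowledge of the weights (Theorem 2). We then recover all centers from the reduced Hessian in polynomial time, for arbitrary unknown covariances (Theorem 3). Finally, we identify what stays hidden and which hypotheses are needed (Proposition 1).

### Preliminaries on Genericity

A vector is *generic* over a field $\mathbb F\subset\mathbb R$ if its coordinates are algebraically independent over $\mathbb F$. If $\mathbb F$ is countable, almost every vector is generic. We use three standard facts:

- Transcendence degree (trdeg) is additive in towers of fields.
- Rational functions whose Jacobian has full row rank at one point are algebraically independent.
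- A matrix with rational entries attains its maximal rank almost everywhere.

We write $[r]_\times\omega=r\times\omega$, and $p\parallel r$ means that $p$ is a multiple of $r$.

## II. Related Work

Known attacks on visual mapping recover images from point clouds [4] or scene content from localization results [5]. Closest in aim, Fishberg, Jia and How [6] approximate a robot's trajectory from its place-recognition descriptors. Their attack is empirical and concerns the front end. Gradient inversion [7] is the analogous threat in federated learning. We know of no earlier identifiability theorem for the messages of the BA back end.

Undoing a Schur complement is also studied for networks. Low [8] reverses Kron reduction on multi-phase radial networks. Guevara Vasquez et al. [9] obtain local, almost-everywhere uniqueness for matrix-valued weights on a known graph. Both use the full reduced matrix. Theorem 1 is global, uses only diagonal blocks, and treats the graph and the number of hidden nodes as unknown. It is similar in spirit to generic unlabeled rigidity [10], where the number of vertices is given.

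## III. The Inverse Elimination Problem

Consider $n$ calibrated cameras and a map $y=(y_1,\dots,y_m)\in\mathbb R^{3m}$. Camera $j$ has rotation $R_j$, center $c_j$ and optical axis $a_j=R_je_3$. It sees the points $L_j\subseteq[m]$. The *track* of point $l$ is $V_l=\{j:l\in L_j\}$. With $x$ denoting all poses, the cost is

$$f(x,y)=\sum_j\sum_{l\in L_j}\phi_{jl},\qquad \phi_{jl}=\tfrac12\delta_{jl}^\top\Omega_{jl}\delta_{jl},\qquad \delta_{jl}=\pi\big(R_j^\top(y_l-c_j)\big)-q_{jl}.$$

Here $\pi(p)=(p_1,p_2)/p_3$, $q_{jl}$ is the measurement, and $\Omega_{jl}\succ0$. Observed points have nonzero depth. The weights are *scalar* if $\Omega_{jl}=w_{jl}I$, as in [1]. A *configuration* consists of $n$, the poses, the sets $L_j$ and the weights.

A tangent vector $(t,\omega)$ moves a pose to $(\exp([\omega]_\times)R_j,\ c_j+t)$. Let $J$ be the Jacobian of the whitened residuals. Following [1], the agent forms the Levenberg–Marquardt matrix $J^\top J+\lambda I$ with a public $\lambda>0$. Its Schur complement onto the map variables is the *reduced Hessian* $S$, with diagonal blocks $D_1,\dots,D_m$.

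**Problem 1 (Inverse Elimination).** Given the map $y$ and the agent's messages, find its cameras and the sets $L_j$.

The poses in question are the agent's current estimates, which are the private variables of [1].

**Example 1 (Block Jacobi preconditioner).** In the first round of LARPG, nothing is cached, so the agent uploads every $D_l$ regardless of the triggering thresholds. The server then broadcasts the inverse of the sum over agents.

**Example 2 (Reduced Hessian).** A scheme of the DDF-SAM type sends $S$. The conjugate gradient baseline of [1] returns products of $S$ with vectors supplied by the server.

**Example 3 (A server that chooses its steps).** Let $x^\star(y)$ be a nondegenerate local minimizer of $f(\cdot,y)$, and let $F(y)=f(x^\star(y),y)$. Suppose a LARPG server announces zero aggregated gradients and zero steps. The gradient triggering threshold then falls to zero, and the agent iterates on its poses alone. This iteration converges locally to $x^\star(y)$ if $\nabla_x^2f$ is less than twice the pose block of the Levenberg–Marquardt matrix, as the assumptions of [1] imply. The uploads then tend to $\nabla F(y)$. By also moving the map, the server obtains $\nabla^2F(y)$ to any accuracy.

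## IV. Proposed Recovery Methods

We first describe the diagonal blocks and then the full matrix.

### A. A Two-View Constraint on the Diagonal Blocks

Let $E_{jl}=\partial\delta_{jl}/\partial y_l$, and define

$$W_{jl}=E_{jl}^\top\Omega_{jl}E_{jl},\qquad G(r)=\big[\,I,\ -[r]_\times\big],\qquad G_{jl}=G(y_l-c_j).$$

**Lemma 1 (Diagonal blocks).** With $A_j=\lambda I+\sum_{l\in L_j}G_{jl}^\top W_{jl}G_{jl}$,

$$D_l=\lambda I+\sum_{j\in V_l}Q_{jl},\qquad Q_{jl}=W_{jl}-W_{jl}G_{jl}A_j^{-1}G_{jl}^\top W_{jl}.\tag{1}$$

Each $Q_{jl}$ is positive semidefinite, with kernel spanned by $y_l-c_j$.

Consequently, if $l$ is seen by exactly two cameras, their centers $p,p'$ satisfy

$$(y_l-p)^\top(D_l-\lambda I)(y_l-p')=0.\tag{2}$$

This resembles the epipolar constraint, but it involves neither measurements nor weights. The *seven-point test* solves (2) simultaneously for seven points whose matrices $D_l-\lambda I$ are nonsingular.

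### B. Camera Centers as Joint Eigenvalues

We view a twist $\xi=(t,\omega)$ as the vector field $\xi(\eta)=t+\omega\times\eta$. For a family $X=(X_l,h_l)_{l\in[m]}$ of symmetric $3\times3$ matrices and vectors in $\mathbb R^3$, define

$$X\cdot\xi=\big(X_l\,\xi(y_l)+h_l\times\omega\big)_{l\in[m]}\in\mathbb R^{3m}.$$

Camera $j$ has a family $X^j=(H_{jl},g_{jl})_l$, which is zero outside $L_j$. When studying $S$, we set $(H_{jl},g_{jl})=(W_{jl},0)$. When studying $\nabla^2F$, we set $(H_{jl},g_{jl})=(\nabla^2_{y_l}\phi_{jl},\nabla_{y_l}\phi_{jl})$. Let

$$\Gamma(\xi_1,\dots,\xi_n)=\sum_jX^j\cdot\xi_j.$$

**Lemma 2 (Full matrix).** Both $S$ and $\nabla^2F$ have the form $B-\Gamma A^{-1}\Gamma^\top$, where $B$ is block diagonal and $A$ is symmetric and invertible. This remains true if terms depending only on the poses are added to $f$. In both cases,

$$H_{jl}\,y_l+g_{jl}=H_{jl}\,c_j.\tag{3}$$

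The lemma suggests three steps. Commutators with blockwise scalar matrices cancel $B$ and expose the range of $\Gamma$. Because all cameras move under the same group of rigid motions, a linear system then yields the span of the $X^j$. On that span, (3) is an eigenvalue equation.

### C. The Complete Algorithm

**Algorithm 1.** Input: the map $y$ and products with $M\in\{S,\nabla^2F\}$.

1. For $s=1,2$, draw $Z_s=\operatorname{Diag}(z_{s1}I_3,\dots,z_{sm}I_3)$ with independent Gaussian $z_{sl}$.
2. Compute $U=\operatorname{range}(MZ_1-Z_1M)\cap\operatorname{range}(MZ_2-Z_2M)$.
3. Compute the linear space $\mathcal V=\{X:\ X\cdot\xi\in U\text{ for all }\xi\in\mathbb R^6\}$.
4. Find the linear maps $C_1,C_2,C_3:\mathcal V\to\mathcal V$ such that $X_ly_l+h_l=\sum_{s=1}^3(C_sX)_l\,e_s$ for all $X$ and $l$. Here $(C_sX)_l$ denotes the matrix part.
5. Diagonalize the $C_s$ simultaneously. Return the eigenvalue triples as centers and the supports of the eigenvectors as the sets $L_j$.

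**Remark 1 (Borrowed ideas).** Step 2 is a displacement-rank argument [11]. Its analysis uses disjoint full-rank sets of rows, as in factor analysis [12] and in [13]. Step 5 follows the pattern of ESPRIT [14]. The proofs of Theorems 1 and 2 use a dimension count in the style of Sontag [15]. That count does not apply directly, because $A_j$ couples all the points of a camera. Lemma 4 removes this obstacle.

## V. Identifiability Analysis

Our results use the following assumption, with different values of $k$.

**Assumption 1 ($k$-admissible configuration).**

- **A1.** No center lies on another camera's principal plane: $a_i^\top(c_j-c_i)\ne0$ for $i\neq j$.
- **A2.** There are pairwise disjoint sets of *dedicated points* $K_j\subseteq L_j$ with $|K_j|=k$.

A1 holds for almost all poses. By Hall's theorem, A2 says that every set of $s$ cameras sees at least $ks$ points. Dedicated points may be seen by any number of other cameras, and the observer does not know which points they are.

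**Theorem 1 (The first preconditioner determines the cameras).** Let $\mathcal W\subset(0,\infty)$ be countable. Fix a 32-admissible configuration with scalar weights in $\mathcal W$. For almost every map $y$, the following holds. Every 32-admissible configuration with scalar weights in $\mathcal W$ that produces the same $D_1,\dots,D_m$ has the same number of cameras. After relabeling, it has the same centers, the same axes up to sign, and the same sets $L_j$.

The competing configuration need not be generic or close to the true one. The set $\mathcal W$ may consist of the unit weight, or of one weight per image pyramid level. Requiring points to lie in front of the cameras fixes the signs of the axes.

**Corollary 1 (Aggregation does not help).** Theorem 1 also holds for the broadcast preconditioner $P^0=(\sum_iD^{(i)})^{-1}$, where $D^{(i)}$ is agent $i$'s block-diagonal upload. The configuration is then the union of all agents' cameras.

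Thus, even if the sum is computed securely, every party that receives $y$ and $P^0$ holds enough information to locate the whole team's cameras. We make no claim about attributing cameras to agents.

Theorem 1 does not provide a fast algorithm. The next two results do.

**Theorem 2 (The seven-point test is exact).** Fix a 16-admissible configuration with arbitrary scalar weights. For almost every $y$, the following holds for any seven points with nonsingular $D_l-\lambda I$. Their equations (2) have a common solution if and only if all seven points have the same track and that track has length two. In that case, $\{p,p'\}$ is the pair of centers.

Solving $O(m^7)$ systems of constant size therefore finds every pair of cameras that shares seven two-view points, and returns nothing else.

**Theorem 3 (Inverting the Schur complement).** Fix a 9-admissible configuration with arbitrary weights $\Omega_{jl}\succ0$. For almost every $y$, the following statements hold, also in the presence of pose-only cost terms.

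(a) With probability one, Algorithm 1 applied to $S$ returns all centers and all sets $L_j$. It uses $36n+3$ products with $S$, polynomially many arithmetic operations, and one $n\times n$ eigenproblem.

(b) If $x$ is a nondegenerate local minimizer of $f(\cdot,y)$, the same holds for $\nabla^2F(y)$, provided the residual vector $(\delta_{jl})$ lies outside an algebraic set that does not contain $0$.

Part (b) covers all sufficiently small residuals. Without pose-only terms, the residual vectors that make $x$ stationary form a linear subspace, so (b) covers almost all of them. In particular, the reduced cost itself determines the cameras.

## VI. Limits of Recovery

The following proposition shows what cannot be recovered.

**Proposition 1.**

(a) With scalar weights, rotating a camera about its optical axis, and rotating its measurements correspondingly, changes no LARPG message at any iteration.

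(b) Suppose the weights are scalar and some $s$ cameras together see fewer than $5s/6$ points. For almost all centers and axes of these cameras, a continuum of other centers and axes gives the same blocks $D_l$.

(c) Suppose every point has three linearly independent viewing rays. For almost all matrices $\Omega_{jl}\succ0$, all sufficiently nearby poses give the same first upload, including the reduced gradient, for suitable weights and measurements.

By (a) and Theorem 1, exactly five of the six degrees of freedom of each pose are revealed. By (b), the counting condition in Theorem 1 is necessary up to its constant. By (c), some restriction on the weights is needed there. Secret covariances can thus make the first message locally ambiguous, but Theorem 3 shows that they give no protection in Examples 2 and 3.

The benchmarks in [1] have between about 26 and 410 map points per image, which is the scale that A2 requires. We have not checked A2 on them. Their SLAM maps are initialized with Gaussian noise, under which "almost every map" means "with probability one."

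All results concern exact messages. We report no experiments and prove no conditioning bounds. Example 3 is a limiting statement, with no bound on the number of rounds.

## VII. Conclusion

We showed that analytic elimination in BA is generically reversible. One round of diagonal blocks determines the camera centers, axes and visibility graph, and linear algebra extracts the centers from the full reduced Hessian. The convergence and communication results of [1] are unaffected, but location privacy requires an additional mechanism.

Three questions remain open: the best constant in Theorem 1, an efficient decoder for diagonal blocks with long tracks, and the amount of added noise needed to prevent recovery.

## Appendix: Proofs

### A. Structure of the Messages

*Proof of Lemma 1.* The Jacobian of $\delta_{jl}$ with respect to pose $j$ is $-E_{jl}G_{jl}$, which gives (1). Drop the indices and put $A_-=A-G^\top WG\succeq\lambda I$. By the Woodbury identity,

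$$Q=E^\top\big(\Omega^{-1}+EGA_-^{-1}G^\top E^\top\big)^{-1}E.$$

The middle factor is positive definite, and $\ker E$ is spanned by $y_l-c_j$. ∎

*Proof of Lemma 2.* Both matrices are Schur complements, the second by the implicit function theorem. The map block $B$ is block diagonal. Pose-only terms change only the pose block $A$.

Represent each pose perturbation by its twist in world coordinates. This invertible change of variables is absorbed into $A$. For $S$, the mixed block is then $-\Gamma$ by the Jacobian above. For $\nabla^2F$, the derivative of $\phi_{jl}$ along $\xi$ is $-g_{jl}^\top\xi(y_l)$. Its gradient in $y_l$ is $-(H_{jl}\xi(y_l)+g_{jl}\times\omega)$, so the mixed block is again $-\Gamma$.

For $S$, (3) says that $W_{jl}(y_l-c_j)=0$. For $\nabla^2F$, it is Euler's identity, since $g_{jl}$ is homogeneous of degree $-1$ in $y_l-c_j$. ∎

### B. Recovery from the Diagonal Blocks

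In this subsection the weights are scalar. Let $\mathbb F$ be the countable field generated by $\lambda$, the true poses and weights, and, for Theorem 1, the set $\mathcal W$. Let $y$ be generic over $\mathbb F$, and put $\mathbb F_A=\mathbb F(A_1,\dots,A_n)$.

We regard each summand of (1) as a rational function of a free point $\eta$, with $A_j$ *frozen at its actual value*. Writing $r=\eta-c_j$ and $z=a_j^\top r$, set

$$W_j(\eta)=z^{-2}(I-ra_j^\top/z)^\top(I-ra_j^\top/z),\qquad \Lambda_j(\eta)=W_jG(r)A_j^{-1}G(r)^\top W_j,$$

$$Q_{jl}(\eta)=w_{jl}W_j(\eta)-w_{jl}^2\Lambda_j(\eta).$$

This function has coefficients in $\mathbb F_A$ and equals the summand in (1) at $\eta=y_l$. It has poles only on the principal plane $z=0$. It is a sum of homogeneous parts of degrees $-2,-3,-4$ in $r$, so it tends to zero along almost every ray. By Lemma 1, its kernel is spanned by $\eta-c_j$ for almost every $\eta$.

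**Lemma 3 (Separation).** Consider finitely many rational functions, each having poles only on its own plane, with the planes distinct. Suppose each tends to zero along almost every ray and their sum is a polynomial. Then each is zero.

*Proof.* Each function equals a polynomial minus the others, so it has no pole along its own plane. It is therefore a polynomial that decays along almost every ray, and hence zero. ∎

We also need the form of $A_j$. In the camera frame, write a point as $(u,v,1)/\rho$ and let $d=u^2+v^2$. Then $EG$ is the classical motion-field matrix

$$\Phi=\begin{pmatrix}\rho&0&-\rho u&-uv&1+u^2&-v\\0&\rho&-\rho v&-1-v^2&uv&u\end{pmatrix}.$$

The entries of $\Phi^\top\Phi$ span, over $\mathbb Q$, the same space as the 17 components of $(\rho^2\psi_2,\ \rho\psi_1,\ \psi_0)$, where

$$\psi_2=(1,u,v,d),\qquad \psi_1=(u,\ v,\ uv,\ 1+u^2,\ 1+v^2,\ ud,\ vd),$$

$$\psi_0=\big(u,\ v,\ d,\ uv(2+d),\ 1+u^2(2+d),\ 1+v^2(2+d)\big).$$

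Hence $\mathbb F_A=\mathbb F(\alpha_1,\dots,\alpha_n)$, where

$$\alpha_j=\sum_{l\in L_j}w_{jl}\,(\rho^2\psi_2,\rho\psi_1,\psi_0)\in\mathbb R^{17},$$

with each term evaluated at $y_l$ in the frame of camera $j$.

Moreover, in any configuration with scalar weights, $A_j-\lambda I$ lies in the span of the matrices $G(r)^\top W_jG(r)$. This space has dimension at most 17. It is spanned by the values at rational $r$, so it is defined over $\mathbb Q(a_j)$. Therefore

$$\text{adjoining one camera's }(c,a,A)\text{ to a field containing }\lambda\text{ raises trdeg by at most }3+2+17=22.\tag{4}$$

The next lemma shows that nine points per camera absorb all dependence of the $A_j$ on the map.

**Lemma 4 (Absorption).** Let $T$ be a disjoint union of nine-element sets $T_j\subseteq L_j$. The points outside $T$ are jointly generic over $\mathbb F_A$. In particular, if $b$ of them each satisfy a nonzero polynomial over a field $\mathbb K\supseteq\mathbb F_A$, then $\operatorname{trdeg}(\mathbb K/\mathbb F_A)\ge b$.

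*Proof.* It suffices to show that $\partial\alpha/\partial y_T$ has rank $17n$ at some map. The components of $\alpha$ and the coordinates outside $T$ are then algebraically independent rational functions over $\mathbb F$, and so are their values at the generic $y$.

First consider one camera and its nine points, in coordinates $(u_l,v_l,\rho_l)$. The Jacobian of $\alpha_j$ is polynomial in these coordinates, so we may test its rank at $\rho_1=\dots=\rho_7=0$. Up to weights, the columns for these seven points are

$$(0,\psi_1,0),\qquad(0,0,\partial_u\psi_0),\qquad(0,0,\partial_v\psi_0).$$

The seven components of $\psi_1$ are linearly independent. The six components of $\psi_0$ are linearly independent modulo constants. For generic $(u_l,v_l)$, these columns therefore span the last 13 coordinates.

Place the other two points at $(u,v,\rho)=(0,0,1)$ and $(1,0,1)$. In the first four coordinates, their columns include $(2,0,0,0)$, $(0,1,0,0)$, $(0,0,1,0)$ and $(0,1,0,2)$. So the rank is 17. After a small perturbation it is still 17, with all $\rho_l\neq0$.

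Now make this choice for every $j$, and for $l\in T_j$ set

$$y_l=c_j+\epsilon R_j(u_l,v_l,1)^\top/\rho_l.$$

Multiply the three groups of rows of each $\alpha_j$ by $\epsilon^2$, $\epsilon$ and $1$. The Jacobian of $\alpha_j$ with respect to the coordinates of $T_j$ becomes the rank-17 matrix above. For $i\ne j$, the Jacobian of $\alpha_i$ with respect to those coordinates is $O(\epsilon)$. This is because camera $i$'s terms are smooth at $c_j$ by A1, and the derivatives of $y_l$ are $O(\epsilon)$. Hence the rank is $17n$ for small $\epsilon$.

For the last claim, the $3b$ coordinates have transcendence degree $3b$ over $\mathbb F_A$ and at most $2b$ over $\mathbb K$. ∎

*Proof of Theorem 1.* Let primes denote a competing configuration with the same blocks. For each $l$, the rational function

$$\Delta_l(\eta)=\sum_{j\in V_l}Q_{jl}(\eta)-\sum_{i\in V'_l}Q'_{il}(\eta)$$

vanishes at $y_l$. Call $l$ *good* if $\Delta_l\equiv0$, and let $\mathcal B$ be the set of the remaining, *bad* points.

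*Step 1: Good points match cameras.* By A1, the principal planes within each configuration are distinct. For a good point $l$, group the terms of $\Delta_l$ by plane and apply Lemma 3. No single term is zero, so the terms pair off as $Q_{jl}\equiv Q'_{il}$. Paired cameras have the same principal plane, so $a'_i=\pm a_j$. Their kernels agree for almost every $\eta$, so $c'_i=c_j$.

*Step 2: Matched cameras add no parameters.* Suppose a competing camera $i$ sees a good point $l$, and let $j$ be its partner. Then $W'_i=W_j$, and

$$\Lambda'_i=(w'_{il}W_j-Q_{jl})/w'^{\,2}_{il}$$

has coefficients in $\mathbb F_A$. Since all weights lie in $\mathbb F$, every function $Q'_{ih}$ with $h\in L'_i$ has coefficients in $\mathbb F_A$.

Let $n_0$ be the number of competing cameras that see no good point. Their dedicated points are all bad, so $32n_0\le|\mathcal B|$. Adjoin their parameters $(c',a',A')$ to $\mathbb F_A$ to obtain a field $\mathbb K$. Every $\Delta_l$ has coefficients in $\mathbb K$, and by (4),

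$$\operatorname{trdeg}(\mathbb K/\mathbb F_A)\le22n_0\le\tfrac{22}{32}|\mathcal B|.$$

*Step 3: There are no bad points.* Choose nine of the 32 dedicated points of each true camera uniformly at random. Each point is chosen with probability at most $9/32$. Some outcome $T$ therefore satisfies $|\mathcal B\setminus T|\ge\frac{23}{32}|\mathcal B|$.

For a bad point $l$, clearing denominators in a nonzero entry of $\Delta_l$ gives a nonzero polynomial over $\mathbb K$ that vanishes at $y_l$. Lemma 4 yields

$$\tfrac{23}{32}|\mathcal B|\le\operatorname{trdeg}(\mathbb K/\mathbb F_A)\le\tfrac{22}{32}|\mathcal B|,$$

so $\mathcal B=\emptyset$.

Step 1 now applies to every point. Every camera sees some point, and centers within a configuration are distinct. The pairings thus define a bijection of cameras that preserves centers, axes up to sign, and tracks. ∎

*Proof of Corollary 1.* The $l$th block of $(P^0)^{-1}$ is (1) for the union of the cameras, with $\lambda I$ replaced by an integer multiple. That integer may differ between the two explanations. This adds a constant matrix over $\mathbb F$ to $\Delta_l$. Lemma 3 permits such a constant, and the rest of the proof is unchanged. ∎

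*Proof of Theorem 2.* Lemma 1 shows that the two centers solve (2) when the seven points share a track of length two. Conversely, let $(p,p')$ be a solution. Since $Q_{jl}(\eta)(\eta-c_j)=0$, equation (2) says that

$$\theta_l(\eta)=\sum_{j\in V_l}(c_j-p)^\top Q_{jl}(\eta)(c_j-p')$$

vanishes at $y_l$. As $k=16$, we can choose $T$ in Lemma 4 to avoid the seven points. The field $\mathbb F_A(p,p')$ has transcendence degree at most 6 over $\mathbb F_A$. Hence $\theta_l\equiv0$ for at least one of the seven points.

By Lemma 3, each summand of this $\theta_l$ is zero. Fix $j\in V_l$, and put $b=c_j-p$ and $b'=c_j-p'$. The part of degree $-4$ gives

$$(W_jb)^\top\Sigma\,(W_jb')\equiv0,$$

where $\Sigma\succ0$ is the translation block of $A_j^{-1}$. In the camera frame, at the point $(u,v,1)$,

$$W_jb=\big(b_1-b_3u,\ \ b_2-b_3v,\ \ b_3(u^2+v^2)-b_1u-b_2v\big).$$

If $b\neq0$, the third entry has strictly larger degree than the first two. If both $b$ and $b'$ were nonzero, the top-degree part of the product would be $\Sigma_{33}>0$ times a product of two nonzero polynomials. This is impossible, so $c_j\in\{p,p'\}$ for every $j\in V_l$.

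Nonsingularity of $D_l-\lambda I$ forces $|V_l|\geq2$. Thus $V_l$ consists of two cameras with centers $p$ and $p'$. In particular, $p,p'\in\mathbb F^3$, so all seven functions $\theta_l$ have coefficients in $\mathbb F_A$. By Lemma 4 they all vanish identically, and the same argument gives all seven points the same track. ∎

### C. Recovery from the Reduced Hessian

Let $U_0=\operatorname{range}\Gamma$. We first establish two rank conditions.

**Lemma 5.** For a 9-admissible configuration and almost every $y$, the following hold when $X^j=(W_{jl},0)_l$.

- **R1.** There are three disjoint sets of points such that the rows of $\Gamma$ indexed by each set have full column rank.
- **R2.** If $X\cdot\xi\in U_0$ for all $\xi$, then $X\in\operatorname{span}\{X^1,\dots,X^n\}$.

For such $y$, they also hold for the families of $\nabla^2F$ whenever the residual vector avoids an algebraic set that does not contain $0$.

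*Proof.* We derive each condition from a rank bound and exhibit one map attaining that bound. Place the dedicated points of camera $j$ at $y_l=c_j+\epsilon p_l$. Then $W_{jl}=\epsilon^{-2}W$, where $W\succeq0$ is independent of $\epsilon$ and has kernel spanned by $p_l$. For $i\ne j$, the matrix $W_{il}$ stays bounded as $\epsilon\to0$, by A1. We write twists of camera $j$ in the coordinates $(\xi(c_j),\omega)$.

*R1.* Split each $K_j$ into three triples, and form each of the three sets by taking one triple per camera. Fix one such set. For each camera, let its three vectors $p_l$ be a right-handed orthonormal frame with no vector parallel to the principal plane.

Scale each twist as $(\epsilon^2t,\epsilon\omega)$. As $\epsilon\to0$, the terms from other cameras vanish, and the kernel equations become $t+\omega\times p_l\parallel p_l$. In the chosen frame, these read

$$t_1=\omega_3=-\omega_2,\qquad t_2=\omega_1=-\omega_3,\qquad t_3=\omega_2=-\omega_1.$$

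They force $t=\omega=0$. The limit matrix is injective, and therefore so is the matrix for small $\epsilon$.

*R2.* If $X\cdot\xi\in U_0$ for all $\xi$, there are $6\times6$ matrices $M_j$ with

$$X\cdot\xi=\sum_jX^j\cdot M_j\xi.$$

Consider component $l$ of the right side. On translations, it must be the symmetric map $t\mapsto X_lt$. On twists that vanish at $y_l$, it must be the skew map $\omega\mapsto h_l\times\omega$. These symmetry and skewness requirements form a linear system in $(M_j)$, which scalar matrices always solve. If the system has rank $35n$, it has no other solutions. Then $X\in\operatorname{span}\{X^j\}$, because the map $\xi\mapsto X\cdot\xi$ determines $X$.

For each camera, use eight vectors $p_l$: two distinct vectors on each of four rays, any three rays being linearly independent. We need the following fact.

> If $3\times3$ matrices $Y,Y'$ satisfy $Yp-p\times Y'p\parallel p$ at these eight vectors, then both are scalar.

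To see this, note that the linear and quadratic terms must each be parallel to $p$ on every ray. Since $p\times Y'p$ is also orthogonal to $p$, it vanishes. Both matrices therefore have four eigenvectors in general position, which makes them scalar.

We also choose the rays so that at least one $W$ is not a multiple of the identity on $p^\perp$. This is possible because, at image point $\bar u$, the nonzero eigenvalues of $W$ are proportional to those of $\Omega(I+\bar u\bar u^\top)$. These coincide for at most two values of $\bar u$.

Parametrize

$$M_j=\begin{pmatrix}\epsilon M_{11}&\epsilon^2M_{12}\\M_{21}&\epsilon M_{22}\end{pmatrix}.$$

Multiply the symmetry equations by $\epsilon$, and let $\epsilon\to0$. At each chosen $p$, the limit system requires that

$$Y_1=W\big(M_{11}-[p]_\times M_{21}\big)\quad\text{is symmetric},$$

$$Y_2=W\big(M_{11}[p]_\times+M_{12}-[p]_\times M_{21}[p]_\times-[p]_\times M_{22}\big)+N\quad\text{is skew}.$$

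Here $N$ is linear in the blocks $M_{21}$ of the other cameras.

Since $p^\top Y_1=0$, symmetry gives $Y_1p=0$, that is, $M_{11}p-p\times M_{21}p\parallel p$. By the fact above, $M_{11}=\mu I$ and $M_{21}=\beta I$. The matrix $W[p]_\times$ is not symmetric, because

$$\operatorname{tr}\big(W[p]_\times[p]_\times\big)=-\|p\|^2\operatorname{tr}W\ne0.$$

Hence $\beta=0$. This holds for every camera, so $N=0$.

Now $p^\top Y_2=0$, and skewness gives $Y_2p=0$, that is, $M_{12}p-p\times M_{22}p\parallel p$. Thus $M_{12}=\kappa I$ and $M_{22}=\tau I$, so

$$Y_2=\kappa W+(\mu-\tau)W[p]_\times.$$

Taking the trace gives $\kappa=0$. The matrix $W[p]_\times$ is skew only if $W$ commutes with $[p]_\times$, which would make $W$ a multiple of the identity on $p^\perp$. By our choice of rays, $\mu=\tau$.

The limit system therefore has rank $35n$. For small $\epsilon$, the original system has rank at least $35n$, and hence exactly $35n$.

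Finally, the families of $\nabla^2F$ are affine in the residuals and equal $(W_{jl},0)_l$ at zero residual. The product of the nonzero minors found above is thus a polynomial in the residuals that does not vanish at $0$. ∎

*Proof of Theorem 3.* Assume R1 and R2. We follow the steps of Algorithm 1.

*Steps 1–2.* Let $I_0,I_1,I_2$ be the sets in R1. If $Z_1$ and $Z_2$ are the coordinate projections onto $I_1$ and $I_2$, then $[\Gamma,Z_1\Gamma,Z_2\Gamma]$ is injective. Indeed, the rows in $I_0$ force the first component of a kernel vector to vanish, and the rows in $I_1$ and $I_2$ then force the other two. The matrix is therefore injective almost surely for Gaussian $Z_1,Z_2$.

Since $Z_s$ commutes with $B$, Lemma 2 gives

$$MZ_s-Z_sM=[\Gamma,\ Z_s\Gamma]\begin{pmatrix}0&-A^{-1}\\A^{-1}&0\end{pmatrix}[\Gamma,\ Z_s\Gamma]^\top.$$

This matrix has rank $12n$ and range $U_0\oplus Z_sU_0$. The two ranges intersect in $U_0$, so $U=U_0$.

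To compute the ranges, apply both commutators to Gaussian vectors $\zeta$ until the ranks stop growing. Almost surely this takes $12n+1$ vectors. Each needs the three products $M\zeta$, $MZ_1\zeta$ and $MZ_2\zeta$, for a total of $36n+3$.

*Step 3.* By R2, $\mathcal V=\operatorname{span}\{X^j\}$. The $X^j$ form a basis because $\Gamma$ is injective.

*Step 4.* By (3), the maps defined by $C_sX^j=(c_j)_sX^j$ solve the equations. The difference of two solutions, evaluated at any $X$, gives vectors $b_j\in\mathbb R^3$ with $\sum_jH_{jl}b_j=0$ for all $l$. This says that $\Gamma$ annihilates the translations $(b_j,0)_j$. So all $b_j=0$, and the solution is unique.

*Step 5.* The centers are distinct by A1. A random linear combination of the $C_s$ therefore has simple spectrum almost surely, with eigenvectors $X^j$ up to scale. The corresponding eigenvalue triples are the centers $c_j$.

The support of $X^j$ is exactly $L_j$. For $S$, this holds because $W_{jl}\neq0$. For $\nabla^2F$, if $l\in L_j$ and $g_{jl}=E_{jl}^\top\Omega_{jl}\delta_{jl}=0$, then $\delta_{jl}=0$, and so $H_{jl}=W_{jl}\neq0$. ∎

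### D. Limits of Recovery

*Proof of Proposition 1.* (a) Let $O$ be a rotation about $e_3$, with upper left $2\times2$ block $\bar O$. Replace $R_j$ by $R_jO$ and $q_{jl}$ by $\bar O^\top q_{jl}$. Each residual of camera $j$, and its Jacobian, is multiplied by $\bar O^\top$. This preserves the gradient and $J^\top J$. The replacement commutes with the pose update, so all messages agree by induction.

(b) By (1), the centers and axes of these $s$ cameras affect only the blocks of the points they see. This defines a rational map from a manifold of dimension $5s$ to a space of dimension less than $6\cdot(5s/6)=5s$. Its rank is locally constant on an open set of full measure. There its fibers have positive dimension.

(c) The map from $(\Omega_{jl})$ to $(D_l)$ is rational, and it is regular at $\Omega=0$ because $\lambda>0$. Its derivative there is

$$\dot\Omega\mapsto\Big(\sum_{j\in V_l}E_{jl}^\top\dot\Omega_{jl}E_{jl}\Big)_l.$$

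Each summand ranges over all symmetric forms that annihilate the corresponding viewing ray. In a basis of three such rays, these are the matrices with one prescribed row and column equal to zero. The three subspaces together span all symmetric matrices.

The derivative is thus surjective at $0$, and hence at almost every $\Omega$. At such an $\Omega\succ0$, the implicit function theorem compensates for any small change of poses by a change of weights.

It remains to match the reduced gradient. Write $J=[J_x,J_y]$, and let $\tilde\delta$ be the whitened residual vector. The reduced gradient is

$$J_y^\top\big(I-J_x(J_x^\top J_x+\lambda I)^{-1}J_x^\top\big)\tilde\delta.$$

The middle factor is positive definite, and $J_y$ is injective because each point has independent viewing rays. A suitable choice of measurements therefore produces any prescribed value. ∎
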